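\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}

\title{On the Strong Polarization of Automorphic-Symmetric Channels over Large Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasser proved that an automorphic-symmetric channel has two-level polarization if its input group has no non-trivial characteristic subgroup, and that erasure channels have two-level polarization over every Abelian group. We ask which other automorphic-symmetric channels have this property, and we answer the question for all but finitely many finite Abelian groups. The only other examples are the channels that either reveal or erase each Sylow component of the input, with the same erasure probability for all components. We also show that if $p^r$ is large enough, then every characteristic subgroup of $\mathbb{Z}_{p^k}^r$ is a polarization level of every automorphic-symmetric channel with positive transition probabilities and distinct rows. The proofs rest on the fact that, over a large group, suitable polarization steps erase the bias of a channel against a subgroup.
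\end{abstract}

\section{Introduction}

When the construction of Ar{\i}kan \cite{Arikan} is based on a finite Abelian group $G$, almost every synthetic channel behaves like the projection onto a quotient $G/H$ \cite{ParkBarg,SahebiPradhan,RajTel}. The subgroups $H$ that occur with positive frequency are the polarization levels of the channel. The channel strongly polarizes if it has no levels other than $\{0\}$ and $G$.

Nasser \cite{Nasser} showed that the levels of an automorphic-symmetric channel are characteristic subgroups. Such a channel therefore strongly polarizes if $G$ is elementary, i.e., $G\cong\mathbb{F}_p^r$. He also showed that $q$-ary erasure channels strongly polarize for every $G$. These results say which levels are forbidden. We ask about the converse: if $G$ has non-trivial characteristic subgroups, which automorphic-symmetric channels avoid all of them? One might expect many channels to do so. Over $\Z_4^r$, for instance, a small additive noise whose non-zero values have order four seems to work against the level $2G$.

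We prove that there is an absolute constant $q_0$ with the following properties.
\begin{itemize}
\item If $|G|\geq q_0$, an automorphic-symmetric channel strongly polarizes if and only if $G$ is elementary or the channel is a balanced Sylow-erasure channel (Theorem \ref{thmMain}). When $|G|$ is a prime power, the latter channels are just the $q$-ary erasure channels.
\item If $G=\Z_{p^k}^r$ and $p^{2r}\geq q_0$, the levels of an automorphic-symmetric channel with positive transition probabilities and distinct rows are exactly the characteristic subgroups (Theorem \ref{thmLevels}).
\end{itemize}
We do not compute $q_0$, and we leave the classification open for the finitely many groups of smaller order.

The earlier determinations of levels that we know of concern channels of erasure type. Nasser and Telatar \cite{RajTel} studied combinations of linear channels. Sakai, Iwata and Fujisaki \cite{Sakai} computed the distribution of the levels of modular arithmetic erasure channels, a family that contains examples of Sylow-erasure channels. Duursma et al. \cite{Duursma} showed that erasure-type channels over $\mathbb{F}_4$ become symmetric under a kernel with a multiplier. The gain of symmetry that we use needs no multiplier and comes from the size of the group.

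Section \ref{secPre} fixes the notation and gives a necessary condition for strong polarization. Section \ref{secSylow} treats the channels of erasure type. In Section \ref{secGauss}, we show that any other strongly polarizing automorphic-symmetric channel over a large non-elementary group would have a Gaussian limit with weakly correlated signals. In Section \ref{secFlat}, we drive this limit exponentially close to orthogonal signaling, where one more step favors the elements of smallest order. Section \ref{secMain} deduces the two theorems.

\section{Preliminaries}
\label{secPre}

We write $q=|G|$, $\hat G$ for the group of characters, and $G_p$ for the Sylow $p$-subgroup. The annihilator of a set $A$ is $A^\perp$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and ``$q$ is large'' means that $q$ exceeds an absolute constant.

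For a channel $W:G\longrightarrow\mathcal{Y}$ with $\mathcal{Y}$ finite, put
$$W^+(y_1,y_2,u_1|u_2)=\tfrac1qW(y_1|u_1+u_2)W(y_2|u_2),\qquad W^-(y_1,y_2|u_1)=\sum_{u_2}W^+(y_1,y_2,u_1|u_2).$$
The iterates $W^s$, including $W$, are the synthetic channels. We write $W_n$ for the result of $n$ independent uniformly chosen steps. With $X$ a uniform input and $Y$ its output, $I(W)=I(X;Y)$ and $I(W[H])=I(X\bmod H;Y)$. The process $I(W_n)$ is a martingale and $I(W_n[H])$ is a submartingale \cite{RajTel}.

Let $D_H$ be the channel $x\mapsto x\bmod H$. By \cite[Theorem 1]{NasserConv}, almost surely the law of the posterior of $W_n$ converges weakly to that of $D_H$ for some subgroup $H$. A subgroup is a \emph{level} of $W$ if it occurs here with positive probability.

The channel $W$ is \emph{automorphic-symmetric} \cite{Nasser} if for every automorphism\footnote{For $\Z_q$, the automorphisms are the multiplications by units. Contrary to \cite[Example 3]{Nasser}, the condition is therefore a real restriction when $q>2$.} $f$ of $G$, some permutation $\pi_f$ of $\mathcal{Y}$ satisfies $W(\pi_f(y)|f(x))=W(y|x)$ for all $x,y$. The synthetic channels inherit this property. We need a description of such channels that also covers their limits.

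\begin{definition}
A \emph{functional} is a continuous $\Phi:[0,\infty)^G\to\mathbb{R}$ that is homogeneous of degree one. A \emph{likelihood vector} is a random $L\in[0,\infty)^G$ such that $\E L_x=1$ for all $x$, and such that $\E\Phi(L)$ is unchanged, for every functional $\Phi$, when the coordinates are permuted by a translation or an automorphism. We identify two vectors if all their values $\E\Phi(L)$ agree. Convergence means convergence of all these values.
\end{definition}

Let $\langle L\rangle$ be the average of the coordinates. By weighting the probability measure with $\langle L\rangle$, we can normalize $L$ so that $\langle L\rangle=1$. We then call $P=L/q$ the \emph{posterior}. Convergence is weak convergence of the law of $P$, so the space of likelihood vectors is compact.

To an automorphic-symmetric $W$ we attach the vector $L_x=q\,\PP(X=x+U|Y,U)$, where $U$ is uniform and independent of $(X,Y)$. If $L'$ is an independent copy of $L$, the definitions show that $W^+$ and $W^-$ correspond to
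$$L^+_x=L_xL'_x,\qquad L^-_x=(L*L')_x=\frac1q\sum_vL_vL'_{x-v}.$$
Both operations are continuous. The letters $M,N$ always denote powers of two. We write $L^{*M}$ for the result of $\log_2M$ minus steps, and $L^{\otimes N}$ for the result of $\log_2N$ plus steps. A closed family of likelihood vectors that is preserved by both operations is \emph{stable}. The closure $\cC(W)$ of the set of synthetic channels of $W$ is stable.

For $d\in G$ and $\chi\in\hat G$, let $\hat P(\chi)=\sum_xP(x)\chi(x)$ and
$$Z_d=\E\sqrt{L_0L_d},\qquad \kappa_d=\E\frac{L_0L_d}{\sum_xL_x},\qquad S_\chi=\E|\hat P(\chi)|^2,\qquad Q_\chi=\E|\hat P(\chi)|^4.$$
Bhattacharyya and Fourier parameters are used together in the same way in \cite{MoriTanaka}. We have $Z_d(L^{\otimes N})=Z_d^N$, $S_\chi(L^{*M})=S_\chi^M$ and $Q_\chi(L^{*M})=Q_\chi^M$. Since $\kappa_d=\E\sum_xP(x)P(x+d)$,
\begin{equation}
\label{eqS}
1-S_\chi=\sum_{d\neq0}\kappa_d(1-\chi(d))\leq\sum_{d:\,\chi(d)\neq1}Z_d.
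\end{equation}

\begin{definition}
Let $A(L)$ be the set of $d\neq0$ that maximize $Z_d$, and let $B(L)$ be the set of $\chi\neq1$ that maximize $S_\chi$.
\begin{itemize}
\item An element $d$ is \emph{hard} for $L$ if $L_0=L_d$ almost surely on the event $L_0L_d>0$.
\item $L$ is \emph{soft} if $Q_\chi<S_\chi$ for all $\chi\in B(L)$.
\item A stable family is \emph{generating} if $A(L)$ generates $G$ for each of its members.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lemNec}
Let $V$ be a synthetic channel of a strongly polarizing automorphic-symmetric channel $W$.
\begin{enumerate}
\item $I(V[H])/\log|G/H|\leq I(V)/\log q$ for every proper subgroup $H$.
\item $A(V)$ generates $G$. If it has a hard element, then its hard elements generate $G$.
\item $\cC(W)$ is generating.
\end{enumerate}
\end{lemma}
\begin{proof}
$V$ also strongly polarizes, so $I(V_n[H])/\log|G/H|-I(V_n)/\log q$ is a bounded submartingale that tends to $0$. This proves 1), which can be rewritten in terms of entropies as
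\begin{equation}
\label{eqSemi}
\Ent(X\bmod H|Y)\geq\frac{\log|G/H|}{\log q}\,\Ent(X|Y).
\end{equation}

For 2), we may assume $\max_{d\neq0}Z_d>0$. Let $h_d=\E[L_0\log(1+L_d/L_0)]$. From $\Ent(X\bmod H|Y)=\E[L_0\log(\sum_{G}L_x/\sum_{H}L_x)]$ we get
$$\Ent(X\bmod H|Y)\leq\sum_{d\notin H}h_d,\qquad \Ent(X|Y)\geq\max_{d\neq0}h_d.$$
If $Z_d>0$, let $\xi_1,\xi_2,\ldots$ be independent, with the law of $\log(L_0/L_d)$ under the measure weighted by $\sqrt{L_0L_d}/Z_d$. This law has finite support, and it is symmetric because $x\mapsto d-x$ preserves $L$. With $\varphi(x)=e^{x/2}\log(1+e^{-x})$,
\begin{equation}
\label{eqTilt}
h_d(V^{\otimes N})=Z_d^N\,\E\varphi(\xi_1+\cdots+\xi_N).
\end{equation}
The expectation equals $\log2$ if $d$ is hard. Otherwise it tends to $0$ by the central limit theorem, since $\varphi$ vanishes at $\pm\infty$. It is always at least $e^{-O(\sqrt N)}$, since $\varphi(x)\geq ce^{-|x|/2}$.

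Let $A_0$ be the set of hard elements of $A(V)$ if there are any, and $A_0=A(V)$ otherwise. Let $H$ be the subgroup it generates. For $V^{\otimes N}$ we get $h_d=o(h_{e})$ whenever $d\notin H$ and $e\in A_0$. By \eqref{eqSemi}, $H=G$.

Finally, $A(V)\subset A(L)$ when $V$ is close enough to $L$, and 3) follows.
\end{proof}

\section{Sylow-Erasure Channels}
\label{secSylow}

\begin{definition}
$W$ is a \emph{Sylow-erasure channel} if, given any output, $X$ is uniform on a coset of a product $K$ of Sylow subgroups. The empty product is allowed. The channel is \emph{balanced} if $\PP(G_p\subset K)$ is the same for all primes $p$ dividing $q$.
\end{definition}

\begin{example}
If $q$ is a prime power, these are the $q$-ary erasure channels, up to equivalence. Over $\Z_2\times\Z_3$, the product of a binary and a ternary erasure channel with the same parameter is balanced.
\end{example}

Suppose that every posterior of $W$ is uniform on a coset of some subgroup $K$, which depends on the output. The same then holds for $W^-$ and $W^+$, with the subgroups $K+K'$ and $K\cap K'$, where $K'$ is an independent copy of $K$.

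\begin{proposition}
\label{propSuff}
Every balanced Sylow-erasure channel strongly polarizes.
\end{proposition}
\begin{proof}
If the common erasure probability is $\epsilon$, then $W^-$ and $W^+$ are balanced with probabilities $2\epsilon-\epsilon^2$ and $\epsilon^2$. This process converges to $0$ or $1$ \cite{Arikan}, and $I(W)=(1-\epsilon)\log q$.
\end{proof}

In the next lemma and later on, we use that the elements of maximal order of $G_p$ form one orbit under automorphisms. Indeed, each of them generates a direct summand.

\begin{lemma}
\label{lemGroup}
Let $K$ be a random subgroup whose law is invariant under automorphisms, and let $z=\max_{d\neq0}\PP(d\in K)$. Assume that the maximizers generate $G$. Then $\PP(e\in K)=z$ for every $e\neq0$ of prime-power order. If $G_p$ is not elementary, then $K\cap G_p\in\{\{0\},G_p\}$ almost surely.
\end{lemma}
\begin{proof}
Let $p^k$ be the exponent of $G_p$. Some maximizer has a $p$-component of order $p^k$. This component is a multiple of it, and so is a maximizer too. Hence every $e$ of order $p^k$ is a maximizer, which settles the case $k=1$.

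Let $k\geq2$, and let $e'\neq0$ satisfy $p^{k-1}e'=0$. The events $\{e\in K\}$ and $\{e+e'\in K\}$ have probability $z$ and are contained in $\{p^{k-1}e\in K\}$, so they coincide almost surely. They then imply $e'\in K$, and by maximality they coincide with this event as well. Thus the events $\{x\in K\}$ coincide for all non-zero $x\in G_p$.
\end{proof}

\begin{lemma}
\label{lemCoset}
Let $G$ be non-elementary, and let $W$ be automorphic-symmetric and strongly polarizing. If every posterior of $W$ is uniform on a coset, then $W$ is a balanced Sylow-erasure channel.
\end{lemma}
\begin{proof}
Here $Z_d=\PP(d\in K)$, so Lemma \ref{lemGroup} applies by Lemma \ref{lemNec}. We may assume $z>0$. It remains to show that $K_p=K\cap G_p\in\{\{0\},G_p\}$ when $G_p\cong\mathbb{F}_p^a$. In this case $q$ has at least two prime divisors.

For a synthetic channel $V$, let $i_p=\E\log|G_p/K_p|/\log|G_p|$. The number $I(V)/\log q$ is an average of the $i_p$ with positive weights. By Lemma \ref{lemNec} it is at least each $i_p$, so the $i_p$ are equal. Let $s_p(V)$ be the largest probability that $K_p$ lies in a given maximal subgroup of $G_p$. Then $i_p(V^{*M})^{1/M}\to s_p(V)$. Hence $s_p(V)$ does not depend on $p$.

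Take $V=W^{\otimes N}$. If $K_p\in\{\{0\},G_p\}$ for $W$, then $1-s_p(V)=z^N$. Otherwise $G_p\cong\mathbb{F}_p^a$ with $a\geq2$, and $K_p$ contains a given plane with some probability $z'<z$. Counting the lines outside a hyperplane gives $1-s_p(V)=p^{a-1}z^N+O(z'^N)$. So the limit of $(1-s_p(V))/z^N$ is a power of $p$ that does not depend on $p$. It equals $1$, which excludes the second case.
\end{proof}

\begin{proposition}
\label{propDich}
Let $G$ be non-elementary, and let $W$ be automorphic-symmetric and strongly polarizing. Then $W$ is a balanced Sylow-erasure channel or has a soft synthetic channel.
\end{proposition}
\begin{proof}
Let $V=W^{*M}$ with $M\geq2q$, and let $z=\max_{d\neq0}Z_d(V)$.

Suppose first that $A(V)$ has no hard element. Given $\chi\neq1$, Lemma \ref{lemNec} provides $d\in A(V)$ with $\chi(d)\neq1$. As $d$ is not hard,
$$y=\E[L_0;L_d>0]=\E\big[\tfrac12(L_0+L_d);L_0L_d>0\big]>z.$$
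If $Q_\chi=S_\chi$ for $V^{\otimes N}$, then $|\hat P(\chi)|\in\{0,1\}$ almost surely. In that case $1-S_\chi$ is at least the probability $y^N$ that $X+d$ lies in the support of the posterior. But $1-S_\chi\leq qz^N$ by \eqref{eqS}. Therefore $V^{\otimes N}$ is soft for large $N$.

Suppose now that $A(V)$ has a hard element $d$. Let $\pi$ be a possible posterior of $V$ whose support meets its own translate by $d$. It is a convolution of $M$ posteriors of $W$. As the factors are convolved in turn, the support grows at most $q-1$ times and is otherwise translated. So some $M/2$ of the factors have a convolution $\pi'$ whose support is a translate of that of $\pi$. The convolution of $\pi'$ with its reflection is a possible posterior of $V$, and it is positive at $0$ and $d$. Since $d$ is hard, $\sum_x\pi'(x)^2=\sum_x\pi'(x)\pi'(x+d)$. Hence $\pi'$, and with it $\pi$, is invariant under translation by $d$.

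Let $K$ be the group of translations that fix the posterior of $V$. We always have $\PP(e\in K)\leq Z_e\leq z$ for $e\neq0$, and we have just shown equality for the hard elements of $A(V)$. These generate $G$, so Lemma \ref{lemGroup} gives $\PP(e\in K)=Z_e$ for all $e$ of prime-power order. In other words, a posterior of $V$ whose support meets its translate by such an $e$ is fixed by $e$.

Let $P$ be a possible posterior of $W$, and let $J$ be generated by the differences of its support. The convolution of $M/2$ copies of $P$ and $M/2$ copies of its reflection has support $J$. It is fixed by all elements of prime-power order in $J$, so it is uniform on $J$. Thus $|\hat P|^M$ vanishes outside $J^\perp$, and $P$ is uniform on a coset of $J$. Lemma \ref{lemCoset} completes the proof.
\end{proof}

\section{Gaussian Channels}
\label{secGauss}

\begin{definition}
Let $\gamma=(\gamma_\chi)_{\chi\neq1}$ be non-negative and invariant under automorphisms. Let $g$ be a centered real Gaussian vector with $\E g_xg_y=\sum_\chi\gamma_\chi\chi(x-y)$. The \emph{Gaussian channel} $\Gamma_\gamma$ is the likelihood vector $L_x=\exp(g_x-\frac12\E g_x^2)$. Its \emph{distances} are $\tau_d=\frac12\E(g_0-g_d)^2=\sum_\chi\gamma_\chi(1-\chi(d))$.
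\end{definition}

If $\gamma\neq0$, the posterior is positive and not almost surely uniform, so $\Gamma_\gamma$ is soft. For distinct $x,y,z$, we have
\begin{equation}
\label{eqHell}
Z_d=e^{-\tau_d/4},\qquad \E(L_xL_yL_z)^{1/3}=e^{-(\tau_{x-y}+\tau_{y-z}+\tau_{z-x})/9}.
\end{equation}
Let $\gamma$ move linearly with a parameter $t$, and let $\Phi$ be a functional that is smooth on $(0,\infty)^G$, with $L_x\Phi_x$ and $L_xL_y\Phi_{xy}$ bounded by a multiple of $\langle L\rangle$. Gaussian integration by parts gives Kahane's interpolation formula \cite{Kahane}:
\begin{equation}
\label{eqInterp}
\frac{d}{dt}\E\Phi(L)=\frac12\sum_{x,y}\frac{d\,\E g_xg_y}{dt}\,\E[L_xL_y\Phi_{xy}]\stackrel{(a)}{=}-\frac12\sum_{x\neq y}\frac{d\tau_{x-y}}{dt}\,\E[L_xL_y\Phi_{xy}],
\end{equation}
where (a) holds because $\sum_{x,y}L_xL_y\Phi_{xy}=0$ by homogeneity.

\begin{definition}
A functional $\Phi$ is a \emph{test} if, for every $a\in[0,\infty)^G$, the map $h\mapsto\Phi\big((a_x(1+h_x))_x\big)$ extends holomorphically to $\{h\in\mathbb{C}^G:\|h\|_\infty<\frac12\}$ with modulus at most $\langle a\rangle$. We let $\rho(L,L')$ be the supremum of $|\E\Phi(L)-\E\Phi(L')|$ over all tests.
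\end{definition}

Every polynomial in the posterior comes from a multiple of a test, so convergence in $\rho$ implies convergence. Writing $S_\chi=\E[\langle L\chi\rangle\langle L\bar\chi\rangle/\langle L\rangle]$, and similarly for $Q_\chi$ and $\kappa_d$, we see that these parameters are $C$-Lipschitz for $\rho$. The map $a\mapsto\frac23\E\sqrt{(a*L')_0(a*L')_d}$ is a test, so $L\mapsto Z_d(L^-)$ is $3$-Lipschitz. By \eqref{eqInterp} and Cauchy's estimates,
\begin{equation}
\label{eqGG}
\rho(\Gamma_\gamma,\Gamma_{\gamma'})\leq Cq^2\max_d|\tau_d-\tau'_d|.
\end{equation}

The next lemma is a quantitative form of the Gaussian limit of many weak experiments \cite{LeCam}. We prove it by Lindeberg's replacement method.

\begin{lemma}
\label{lemCLT}
Let $L$ be a likelihood vector and let $\gamma_\chi=NS_\chi^M$. Then
$$\rho\big((L^{*M})^{\otimes N},\Gamma_\gamma\big)\leq Cq^4N\max_{\chi\neq1}(S_\chi Q_\chi)^{M/2}.$$
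If $L$ is a soft member of a stable family $\cC$, there is $\theta>0$ such that $\Gamma_{t\mathbf{1}_{B(L)}}\in\cC$ for all $t\in\theta2^{\Z}$.
\end{lemma}
\begin{proof}
Replacing $L$ by $L^{*M}$, we may take $M=1$. If $\Phi$ is a test and $L'$ is a likelihood vector, then $a\mapsto\E\Phi(aL')$ is a test. So we can replace the $N$ factors one at a time, and it suffices to treat $N=1$.

Let $\varepsilon=\max(S_\chi Q_\chi)^{1/2}$ and $v=\sum_{\chi\neq1}S_\chi$. Since $Q_\chi\geq S_\chi^2$, we have $v^{3/2}\leq q^{3/2}\varepsilon$. As $\rho\leq2$, we may assume $v\leq1$. For a test $\Phi$ and any real $h\geq-1$, the value $\Phi(1+h)$ is within $C\|h\|_\infty^3$ of its Taylor polynomial of degree two, whose coefficients are at most $4$ in modulus. This follows from Cauchy's estimates, together with $|\Phi(a)|\leq\langle a\rangle$ when $\|h\|_\infty>\frac14$.

Normalize $L$, and put $h=L-1$ and $h'=\Gamma_\gamma-1$. Both have mean zero. Moreover $\E h_xh_y=\E g_xg_y$ and $\E h'_xh'_y=\exp(\E g_xg_y)-1$, and these differ by at most $v^2$. Finally,
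$$\E\|h\|_\infty^3\leq q^2\sum_{\chi\neq1}\E|\hat P(\chi)|^3\leq q^3\varepsilon,\qquad \E\|h'\|_\infty^3\leq Cqv^{3/2}.$$
This proves the bound.

For the last claim, let $M\to\infty$ along a subsequence, and choose $N$ so that $N\max_{\chi\neq1}S_\chi^M\to\theta\in[1,2]$. Then $\gamma\to\theta\mathbf{1}_{B(L)}$, and the bound tends to $0$ by softness. The same holds with $2^jN$ in place of $N$, for each $j\in\Z$.
\end{proof}

Let $\omega(t)=e^{-t/4}\,\E[1/(2\cosh(\xi/2))]$, where $\xi$ is centered Gaussian with variance $2t$. For $t\geq1$, $\omega(t)$ lies between two constant multiples of $t^{-1/2}e^{-t/4}$.

\begin{lemma}
\label{lemPair}
We have $-\omega/2\leq\omega'\leq0$. Write $\kappa_d(\Gamma_\gamma)=\omega(\tau_d)-r_d(\gamma)$ for $d\neq0$. If the distances $\tau_e,\tau'_e$ of $\Gamma_\gamma,\Gamma_{\gamma'}$ are at least $m$ for all $e\neq0$, then
$$0\leq r_d(\gamma)\leq qe^{-m/3},\qquad |r_d(\gamma)-r_d(\gamma')|\leq Cqe^{-m/3}\max_e|\tau_e-\tau'_e|.$$
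\end{lemma}
\begin{proof}
Since $g_0+g_d$ and $g_0-g_d$ are independent, $\omega(\tau_d)=\E\Phi$ for $\Phi=L_0L_d/(L_0+L_d)$. We have $0\leq L_0L_d\Phi_{0d}\leq\Phi/2$, so \eqref{eqInterp} gives the first claim.

With $R=\sum_{z\neq0,d}L_z$, we have $r_d=\E\Psi$, where
$$\Psi=\frac{L_0L_dR}{(L_0+L_d)(L_0+L_d+R)}\leq\min(L_0,L_d,R)\leq\sum_{z\neq0,d}(L_0L_dL_z)^{1/3}.$$
By \eqref{eqHell}, the last sum has mean at most $qe^{-m/3}$. The functional $\Psi$ is built from five linear forms with non-negative coefficients, so $\sum_{x,y}|L_xL_y\Psi_{xy}|\leq30\Psi$. Now apply \eqref{eqInterp} along the segment from $\gamma$ to $\gamma'$.
\end{proof}

The following congruence adapts the use of $p$-th powers in the theory of Schur rings \cite{Wielandt}. It passes through a replica computation, which is exact here because only polynomials are involved.

\begin{lemma}
\label{lemFrob}
Let $B\subset\hat G\setminus\{1\}$ be invariant under automorphisms, and let $\chi\neq1$. The function $S_\chi(t)=S_\chi(\Gamma_{t\mathbf{1}_B})$ is smooth on $[0,\infty)$, with $S_\chi(0)=0$ and $S_\chi'(0)=\mathbf{1}_B(\chi)$. For every prime $p$, the derivative $S_\chi^{(p)}(0)$ is an integer and
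$$S_\chi^{(p)}(0)\equiv|\{\psi\in B:\psi^p=\chi\}|\pmod p.$$
\end{lemma}
\begin{proof}
Let $\mathcal{D}=\frac12\sum_{x,y}\sum_{\psi\in B}\psi(x-y)L_xL_y\partial_x\partial_y$ and $\Phi_n=\langle L\chi\rangle\langle L\bar\chi\rangle\langle L\rangle^{n-2}$. Each $\mathcal{D}^j\Phi_1$ is $\langle L\rangle$ times a polynomial in the posterior. So \eqref{eqInterp} can be iterated, and $S_\chi^{(j)}(0)=c_j(1)$, where $c_j(n)$ is the value of $\mathcal{D}^j\Phi_n$ at $L=(1,\ldots,1)$. Note that $c_j(n)$ is a polynomial in $n$.

For an integer $n\geq2$, $\Phi_n$ is the average of $\chi(x_1-x_2)L_{x_1}\cdots L_{x_n}$ over $G^n$. The operator $\mathcal{D}$ multiplies this monomial by
$$F(x_1,\ldots,x_n)=\sum_{a<b}\sum_{\psi\in B}\psi(x_a-x_b).$$
Regard $F$ as an element of the group ring $\Z[\hat G^n]$. Then $c_j(n)$ is the coefficient of $\bar\chi(x_1-x_2)$ in $F^j$. As $B$ is closed under conjugation, $c_1(n)=\mathbf{1}_B(\chi)$. Also $F^p\equiv\sum_{a<b}\sum_\psi\psi^p(x_a-x_b)$ modulo $p$. Hence, if $m$ is the count in the statement, the polynomial $(c_p(n)-m)/p$ is an integer at every integer $n\geq2$. By taking finite differences, it is an integer at $n=1$.
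\end{proof}

For non-empty sets $A\subset G\setminus\{0\}$ and $B\subset\hat G\setminus\{1\}$ that are invariant under automorphisms, put
$$\hat B(d)=\frac1{|B|}\sum_{\chi\in B}\chi(d),\qquad\hat A(\chi)=\frac1{|A|}\sum_{d\in A}\chi(d),\qquad\lambda(B)=\max_{d\neq0}\hat B(d),\qquad\lambda(A)=\max_{\chi\neq1}\hat A(\chi).$$
The average of $\hat B$ over $A$ equals the average of $\hat A$ over $B$. We say that $B$ is \emph{attainable} in $\cC$ if, for some $\theta>0$, we have $\Gamma_{t\mathbf{1}_B}\in\cC$ for all $t\in\theta2^{\Z}$.

\begin{proposition}
\label{propGap}
Let $q$ be large, and let $\cC$ be a generating family with a soft member. Then some attainable set $B$ has $\lambda(B)\leq q^{-2/5}$.
\end{proposition}
\begin{proof}
Attainable sets exist by Lemma \ref{lemCLT}. Choose one with $\lambda=\lambda(B)$ maximal, and among those with $|B|$ minimal. We may assume $\lambda>0$. Write $\Gamma_t=\Gamma_{t\mathbf{1}_B}$ with $t\in\theta2^{\Z}$. Each $B(\Gamma_t)$ is attainable. By \eqref{eqHell}, $A(\Gamma_t)$ is the set $A=\{d\neq0:\hat B(d)=\lambda\}$, so $A$ generates $G$. Also $B$ generates $\hat G$, since otherwise $A$ would lie in the proper subgroup $B^\perp$. In particular $\lambda<1$.

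\emph{Step 1: $\lambda(A)=\lambda$.} The smallest distance of $\Gamma_t$ is $m=t|B|(1-\lambda)$, and it is attained exactly on $A$. By \eqref{eqS} and Lemma \ref{lemPair},
$$\frac{1-S_\chi(\Gamma_t)}{|A|\,\omega(m)}\longrightarrow1-\hat A(\chi)\qquad(t\to\infty).$$
So for large $t$, $\hat A=\lambda(A)$ on $B(\Gamma_t)$. Averaging gives $\lambda(A)\leq\lambda(B(\Gamma_t))\leq\lambda$. Since $\hat A$ has average $\lambda$ on $B$, we conclude that $\hat A=\lambda=\lambda(A)$ on $B$.

\emph{Step 2: for every prime $p$ dividing $q$, the number of $p$-th roots in $B$ of any $\chi\in B$ is divisible by $p$.} For small $t$, Lemma \ref{lemFrob} gives $B(\Gamma_t)\subset B$. Step 1 then gives $\lambda(B(\Gamma_t))\geq\lambda$, so $B(\Gamma_t)=B$ by the choice of $B$. The functions $S_\chi(t)$, $\chi\in B$, thus agree along a sequence tending to $0$, and they have the same derivatives at $0$. Since $B$ generates $\hat G$, one of its elements is not a $p$-th power. The claim follows from Lemma \ref{lemFrob}.

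\emph{Step 3: $\lambda\leq6/|G_p|$ for every prime $p$ dividing $q$.} Write $G=G_p\times G'$. Let $K$ be the subgroup of elements of $G_p$ of non-maximal order, and let $n=|G_p/K|$. Since $A$ generates $G$, it has an element $d=(d_p,d')$ with $d_p\notin K$. For $\chi'\in\hat G'$, let $B_{\chi'}=\{\psi\in\hat G_p:(\psi,\chi')\in B\}$. Averaging over the orbit $G_p\setminus K$ of $d_p$, we find
$$e(\chi'):=\sum_{\psi\in B_{\chi'}}\psi(d_p)=\mathbf{1}\{1\in B_{\chi'}\}-\frac{|B_{\chi'}\cap K^\perp\setminus\{1\}|}{n-1}.$$
We claim that $e(\chi')\leq0$. Suppose that $1\in B_{\chi'}$, so that $e(\chi')\in[0,1]$. Let $F=\{\psi\in B_{\chi'}:\psi^p=1\}$. Step 2, applied to $(1,\chi'^p)\in B$, shows that $p$ divides $|F|$. The characters of $G_p$ that are trivial on $K$ satisfy $\psi^p=1$, so the same averaging gives $e(\chi')=\sum_{\psi\in F}\psi(d_p)$. A rational sum of $|F|$ $p$-th roots of unity is an integer congruent to $|F|$ modulo $p$. Hence $e(\chi')=0$.

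Let $w$ be the proportion of $B$ that is trivial on $K$. We have $\lambda|B|=\sum_{\chi'}e(\chi')\chi'(d')$ and $\sum_{\chi'}|e(\chi')|\leq w|B|/(n-1)$. So $\lambda\leq w/(n-1)$. If $n=2$, then $|G'|$ is odd. By invariance we may replace $\chi'(d')$ by the average of its Galois conjugates, which is at least $-\frac12$, and so $\lambda\leq w/2$. In both cases $\lambda\leq3w/(2n)$. On the other hand, $w$ is the average of $\hat B$ over $K$, so $w\leq1/|K|+\lambda$. Together these give $\lambda/4\leq3/(2|G_p|)$.

\emph{Step 4: $A$ and $B$ are large.} Write $G$ as a product of $\ell$ groups $G^{(i)}$ of the form $\Z_{p^k}^r$ with distinct exponents. Then $\ell!\leq q$, so $\ell=o(\log q)$. Let $\chi$ be uniform in $B$, let $o_i$ be the order of its restriction to $G^{(i)}$, and let $b_i=|o_iG^{(i)}|$.

By Step 3, $\chi$ is trivial on a given subgroup $J$ of $G^{(i)}$ with probability at most $1/|J|+\lambda\leq7/|J|$. It is trivial on $o_iG^{(i)}$, and the possible values of this subgroup form a chain. Hence $\PP(b_i\geq x)\leq7/x$ and $\E\log b_i\leq C$. So some $\chi\in B$ has $\prod_ib_i\leq C^\ell$. Its orbit contains all characters with the same orders $o_i$, and there are at least $\prod_i|G^{(i)}|/(2b_i)$ of them. Thus $|B|\geq qC^{-\ell}$.

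By Step 1, the same argument with $G$ and $\hat G$ exchanged gives $|A|\geq qC^{-\ell}$. Parseval's identity yields $|A|\lambda^2\leq\sum_d\hat B(d)^2=q/|B|$. Therefore $\lambda\leq C^\ell q^{-1/2}\leq q^{-2/5}$.
\end{proof}

\section{Flat Channels}
\label{secFlat}

Let $\Gamma^\tau$ be the Gaussian channel with $\gamma_\chi=\tau/q$ for all $\chi\neq1$. All its distances equal $\tau$. It describes orthogonal signaling and is invariant under every permutation of $G$.

\begin{definition}
$L$ is \emph{$(\tau,\Delta,\eta)$-flat} if $\rho(L,\Gamma)\leq\eta$ for a Gaussian channel $\Gamma$ whose distances satisfy $\sum_{d\neq0}|\tau_d-\tau|\leq\Delta$ and $\min_{d\neq0}\tau_d\geq\tau-1$.
\end{definition}

A run of minus steps followed by a run of plus steps makes a flat vector flatter. The gain is the factor $1/q$ in $\Delta'$ below.

\begin{lemma}
\label{lemCycle}
Let $q$ be large and let $L$ be $(\tau,\Delta,\eta)$-flat, with $30\log q\leq\tau<60\log q$ and $\eta\leq q^{-20}$. Let $q^{1/4}\leq T\leq q^{3/4}$ satisfy $T\Delta\leq q^{11/12}$, and let $1\leq t\leq30\log q$. Then some $(L^{*M})^{\otimes N}$ is $(\tau',\Delta',\eta')$-flat, where
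$$t\leq\tau'<2t,\qquad\Delta'=CT\log q\,\Big(\frac\Delta q+q^{16}\eta\Big)\leq1,\qquad\eta'=e^{-cT}.$$
\end{lemma}
\begin{proof}
Let $\Gamma$ be as in the definition, and let $\kappa$ be the common value of $\kappa_d(\Gamma^\tau)$ for $d\neq0$. In our range of $\tau$, we have $qe^{-(\tau-1)/3}=o(\omega(\tau)/q)$ as $q\to\infty$. By Lemma \ref{lemPair}, $\kappa\sim\omega(\tau)$, so $q^{-16}\leq\kappa\leq q^{-7}$. The same lemma gives $|\omega(\tau_d)-\omega(\tau)|\leq\omega(\tau)|\tau_d-\tau|$, and it bounds the change in each $r_d$ by $\kappa\Delta/q$. Hence
\begin{equation}
\label{eqKappa}
\sum_{d\neq0}|\kappa_d(L)-\kappa|\leq C(\kappa\Delta+q\eta).
\end{equation}

Next we bound $S_\chi-Q_\chi=\E[|\hat P(\chi)|^2(1-|\hat P(\chi)|^2)]$ from below. If some $P(x)\geq\frac34$, then $|\hat P(\chi)|\geq\frac12$. Writing $\Lambda_x$ for the coordinates of $\Gamma$, we get
$$S_\chi(\Gamma)-Q_\chi(\Gamma)\geq\frac14\sum_{d\neq0}(1-\operatorname{Re}\chi(d))\,\E\Big[\frac{\Lambda_0\Lambda_d}{\sum_x\Lambda_x};\ \Lambda_0\geq\frac34\sum_x\Lambda_x\Big].$$
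Let $R=\sum_{z\neq0,d}\Lambda_z$. Restricting to the event $\max(\Lambda_d,R)\leq\Lambda_0/6$ shows that the expectation is at least
$$\tfrac34\big(\E[\Lambda_d;\Lambda_d\leq\Lambda_0/6]-\E\min(\Lambda_0,\Lambda_d,R)\big).$$
The first term is $e^{-\tau_d/4}\E[e^{-\xi/2};\xi\geq\log6]$, with $\xi$ centered Gaussian of variance $2\tau_d$. It is at least $c\kappa$ if $|\tau_d-\tau|\leq1$, which fails for at most $\Delta\leq q^{2/3}$ values of $d$. The second term is $o(\kappa)$, as in the proof of Lemma \ref{lemPair}. Since $\sum_d(1-\operatorname{Re}\chi(d))=q$ and $\eta=o(q\kappa)$,
\begin{equation}
\label{eqSoft}
S_\chi(L)-Q_\chi(L)\geq cq\kappa\qquad(\chi\neq1).
\end{equation}

For a function $u(\chi)=\sum_du_d\chi(d)$ on $\hat G$, let $\|u\|=\sum_d|u_d|$. This norm is submultiplicative. Put $\sigma=1-q\kappa$. By \eqref{eqS}, $S_\chi(L)=\sigma+v(\chi)$ for $\chi\neq1$, where $v(\chi)=\sum_{d\neq0}(\kappa-\kappa_d(L))(1-\chi(d))$. Choose $M$ with $T\leq Mq\kappa<2T$. By \eqref{eqKappa}, $M\|v\|\leq CT(\Delta/q+q^{16}\eta)\leq Cq^{-1/12}$. Therefore
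$$S_\chi(L)^M=\sigma^M(1+u(\chi)),\qquad\|u\|\leq e^{2M\|v\|}-1\leq CT(\Delta/q+q^{16}\eta).$$
As $q\sigma^M\leq qe^{-T}$ is small, we can choose $N$ with $\tau'=qN\sigma^M(1+u_0)\in[t,2t)$. Let $\gamma'_\chi=NS_\chi(L)^M$. The distances of $\Gamma_{\gamma'}$ are
$$\tau'_d=N\sigma^M\sum_{\chi\in\hat G}(1+u(\chi))(1-\chi(d))=\tau'-qN\sigma^Mu_{-d}\qquad(d\neq0).$$
So $\sum_{d\neq0}|\tau'_d-\tau'|\leq4t\|u\|\leq\Delta'\leq1$. Finally, $\gamma'_\chi\leq1$, and \eqref{eqSoft} gives $(Q_\chi/S_\chi)^{M/2}\leq e^{-cT}$. Lemma \ref{lemCLT} bounds the distance to $\Gamma_{\gamma'}$ by $Cq^4e^{-cT}$. The factor $Cq^4$ is absorbed by decreasing $c$.
\end{proof}

Although $\Gamma^\tau$ does not depend on the group operation, one minus step detects the orders of the elements.

\begin{lemma}
\label{lemOrder}
Let $p$ be the smallest prime divisor of $q$, and let $1\leq\tau\leq2$. If $d$ has order $p$ and $e$ has order $m>p$, then
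$$Z_d\big((\Gamma^\tau)^-\big)-Z_e\big((\Gamma^\tau)^-\big)\geq q^{-Cp}.$$
\end{lemma}
\begin{proof}
Multiplying a likelihood vector by an independent scalar of mean one does not change it. So we may take the coordinates of $\Gamma^\tau$ to be independent lognormal variables of mean one whose logarithms have variance $\tau$. Let $(a_x)$ and $(b_x)$ be two independent such vectors, and let $R_e=\sum_xa_{x+e}b_x$. Then $Z_e((\Gamma^\tau)^-)=\frac1q\E\sqrt{R_0R_e}$. The law of $R_e$ does not depend on $e$, and $\sqrt R=\frac1{2\sqrt\pi}\int_0^\infty(1-\exp(-\alpha R))\alpha^{-3/2}d\alpha$. Hence
\begin{equation}
\label{eqLaplace}
Z_d-Z_e=\frac1{4\pi q}\int_0^\infty\!\!\int_0^\infty\frac{F_d-F_e}{(\alpha\beta)^{3/2}}\,d\alpha\,d\beta,\qquad F_e=\E\exp(-\alpha R_0-\beta R_e).
\end{equation}

Fix $\alpha,\beta>0$, and approximate the lognormal law weakly by a law with weights $w_j$ on finitely many points $0<y_1<y_2<\cdots$. Let $K_\alpha$ be the matrix $(w_j\exp(-\alpha y_iy_j))_{i,j}$. The products in $R_0$ and $R_e$ link the variables into $q/m$ cycles of length $2m$, so
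$$F_e=\big(\operatorname{tr}(K_\alpha K_\beta)^m\big)^{q/m}.$$
The minors of order $j$ of $K_\alpha$ are generalized Vandermonde determinants of sign $(-1)^{j(j-1)/2}$. By the Cauchy--Binet formula, all minors of $K_\alpha K_\beta$ are non-negative. Such a matrix has real non-negative eigenvalues \cite{GK}, say $\nu_1\geq\nu_2\geq\cdots$. Thus $F_e=\|\nu\|_m^q\leq\|\nu\|_p^q=F_d$.

Now let $\alpha,\beta\in[1/q,2/q]$. Consider the index pairs $(i,i')$ with $y_i\in[1,2]$ and $y_{i'}\in[3,4]$. The minor of $K_\alpha$ on two such pairs $(i,i')$ and $(j,j')$ has modulus at least $c\alpha w_jw_{j'}$. Both intervals have mass at least $c$. So the non-negative matrix of $2\times2$ minors of $K_\alpha K_\beta$ has a principal submatrix with row sums at least $c\alpha\beta$. Its spectral radius is $\nu_1\nu_2$, and $\nu_1\leq1$. Therefore $\nu_2/\nu_1\geq c/q^2$. Using $\|\nu\|_m^m\leq\nu_1^{m-p}\|\nu\|_p^p$, we obtain
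$$\frac{F_e}{F_d}\leq\Big(\frac{\nu_1}{\|\nu\|_p}\Big)^{q(1-p/m)}\stackrel{(a)}{\leq}\big(1+(c/q^2)^p\big)^{-1/2},$$
where (a) uses $m\geq p+1$ and $q\geq p^2$.

Both inequalities between $F_e$ and $F_d$ pass to the lognormal limit. On the square $[1/q,2/q]^2$, Jensen's inequality gives $F_d\geq\exp(-4)$. It remains to insert these bounds in \eqref{eqLaplace}.
\end{proof}

\begin{proposition}
\label{propMain}
There is an absolute constant $q_0$ such that, if $G$ is non-elementary and $q\geq q_0$, then no generating family has a soft member.
\end{proposition}
\begin{proof}
Suppose that $\cC$ is such a family, and let $B$ be given by Proposition \ref{propGap}. Then $\cC$ contains a Gaussian channel with distances $\tau_d=\tau(1-\hat B(d))$, for some $\tau\in[30\log q,60\log q)$. Since $\sum_{d\neq0}\hat B(d)=-1$, we have $\sum_{d\neq0}|\hat B(d)|\leq2q^{3/5}+1$. Also $\tau\lambda(B)\leq1$. So this channel is $(\tau,q^{2/3},0)$-flat.

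Apply Lemma \ref{lemCycle} with $T=q^{1/4}$ and $t=30\log q$. This gives a flat member of $\cC$ with $\Delta\leq1$ and $\eta\leq q^{-20}$. Then apply it repeatedly with $T=q^{3/4}$. Each application gives $\Delta'\leq\Delta/2+q^{17}\eta$ and $\eta'=\exp(-cq^{3/4})$. After enough applications, the last one with $t=1$, we obtain by \eqref{eqGG} a vector $L\in\cC$ and a number $\tau\in[1,2)$ with
$$\rho(L,\Gamma^\tau)\leq\exp(-cq^{3/4}).$$

The smallest prime divisor $p$ of $q$ is at most $\sqrt q$, so this is much smaller than the gap $q^{-Cp}$ of Lemma \ref{lemOrder}. Hence all elements of $A(L^-)$ have order $p$. They do not generate $G$, which is a contradiction.
\end{proof}

\section{Automorphic-Symmetric Channels}
\label{secMain}

\begin{theorem}
\label{thmMain}
Let $|G|\geq q_0$. An automorphic-symmetric channel over $G$ strongly polarizes if and only if $G$ is elementary or the channel is a balanced Sylow-erasure channel.
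\end{theorem}
\begin{proof}
The two conditions are sufficient by \cite{Nasser} and Proposition \ref{propSuff}. If neither holds and $W$ strongly polarizes, then $\cC(W)$ is generating by Lemma \ref{lemNec} and has a soft member by Proposition \ref{propDich}. This contradicts Proposition \ref{propMain}.
\end{proof}

\begin{corollary}
If $G$ is non-elementary and its order $q\geq q_0$ is a prime power, then the $q$-ary erasure channels are the only automorphic-symmetric channels that strongly polarize.
\end{corollary}

\begin{example}
Let $G=\Z_4^r$ with $4^r\geq q_0$, and let $0<\epsilon<1$. Let the additive noise be $0$ with probability $1-\epsilon$, and uniform on the elements of order four otherwise. Although no error lies in $2G$, this subgroup is a level, since it is the only non-trivial characteristic subgroup.
\end{example}

To find further levels, we apply Proposition \ref{propMain} to subquotients of $G$. From here on, constants may depend on $G$. Let $P_d$ be the translate of $P$ by $d$. From $|1-\chi(d)||\hat P(\chi)|\leq\|P-P_d\|_1\leq2\|\sqrt P-\sqrt{P_d}\|_2$ and $\|\sqrt P-\sqrt{P_d}\|_2^2\leq\|P-P_d\|_1$, we get, with Parseval's identity,
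\begin{equation}
\label{eqZS}
c\max_{\chi(d)\neq1}S_\chi\leq1-Z_d\leq C\max_{\chi(d)\neq1}\sqrt{S_\chi}\qquad(d\neq0).
\end{equation}

\begin{lemma}
\label{lemLevel}
If $W$ is automorphic-symmetric and $D_H\in\cC(W)$, then $H$ is a level of $W$.
\end{lemma}
\begin{proof}
Let $h=\max_{d\in H}(1-Z_d)$. By \eqref{eqZS}, any two steps replace $h$ by at most $C_1h$, and two minus steps replace it by at most $C_1h^2$, for some $C_1>1$. Choose $\alpha>0$ with $C_1^\alpha=8/7$. Then $\min(h^\alpha,\frac12)$ is a supermartingale along even times.

Start the process from a synthetic channel $V$, and let $D_{H'}$ be its limit. If $H\not\subset H'$, then $h$ tends to $1$, so $\PP(H\not\subset H')\leq2h(V)^\alpha$. The submartingale $I(V_n[H])$ gives $\PP(H'\not\subset H)\leq(\log|G/H|-I(V[H]))/\log2$. Both bounds are small when $V$ is close to $D_H$.
\end{proof}

Now let $G=\Z_{p^k}^r$. Its characteristic subgroups are the $p^jG$. If $H\subset K$ are two of them, every automorphism of $K/H$ is induced by one of $G$. The \emph{extension} of a likelihood vector $L$ on $K/H$ is the vector on $G$ that equals $|G/K|L_{(x-U)\bmod H}$ for $x\in U+K$ and vanishes elsewhere, where $U$ is uniform and independent. Extension is continuous and commutes with both polarization steps.

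We say that $V$ \emph{separates} $K$ if the number $s=\max_{\chi\notin K^\perp}S_\chi(V)$ is positive and smaller than $S_\chi(V)$ for all $\chi\in K^\perp$. We then let $H(V)$ be the common kernel in $K$ of the characters with $S_\chi(V)=s$. This is a proper characteristic subgroup of $K$.

\begin{lemma}
\label{lemSection}
Let $V$ be an automorphic-symmetric channel over $\Z_{p^k}^r$ with positive transition probabilities that separates $K$. Then $\cC(V)$ contains the extension of a Gaussian channel on $K/H(V)$ whose distances are all positive.
\end{lemma}
\begin{proof}
Let $L$ be the normalized vector of $V^{*M}$. By positivity, $L\to1$ uniformly as $M\to\infty$. So for $\psi\in\hat K\setminus\{1\}$, the restriction of $L$ to $K$ satisfies
$$S_\psi=(1+o(1))\sum_{\chi|_K=\psi}S_\chi(V)^M,\qquad Q_\psi\leq o(1)S_\psi.$$
Choose $N$ so that $Ns^M\to\theta\in[1,2]$ along a subsequence. By Lemma \ref{lemCLT}, the restriction of $L^{\otimes N}$ tends to the Gaussian channel on $K$ with $\gamma_\psi=\theta\,|\{\chi:\chi|_K=\psi,\ S_\chi(V)=s\}|$. Its distances vanish exactly on $H(V)$.

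If $d\notin K$, some $\chi\in K^\perp$ has $\chi(d)\neq1$, and $NS_\chi(V)^M\to\infty$. By \eqref{eqZS}, $Z_d(L^{\otimes N})\to0$. So the posterior of any limit point is carried by one coset of $K$. By translation invariance, such a vector is determined by its restriction to $K$.
\end{proof}

\begin{theorem}
\label{thmLevels}
Let $G=\Z_{p^k}^r$ with $p^{2r}\geq q_0$. Let $W$ be an automorphic-symmetric channel with positive transition probabilities whose rows $W(\cdot|x)$ are distinct. The levels of $W$ are exactly the $k+1$ characteristic subgroups of $G$.
\end{theorem}
\begin{proof}
Every level is characteristic \cite[Theorem 1]{Nasser}, and $W^{*M}\to D_G$. By Lemma \ref{lemLevel}, it suffices to show that if $K\neq\{0\}$ is characteristic and $D_K\in\cC(W)$, then $D_{pK}\in\cC(W)$.

Every synthetic channel $V$ has positive transition probabilities. It also has $Z_d<1$ for all $d\neq0$, since both steps preserve this property by \eqref{eqZS}. Moreover,
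\begin{equation}
\label{eqRate}
\big(1-S_\chi(V^{\otimes N})\big)^{1/N}\longrightarrow z_\chi(V):=\max_{\chi(d)\neq1}Z_d(V)\qquad(\chi\neq1).
\end{equation}
The upper bound is \eqref{eqS}. For the lower bound, pair $x$ with $x+d$ in $1-|\hat P(\chi)|^2=\sum_xP(x)|\chi(x)-\hat P(\chi)|^2$. This gives $1-S_\chi\geq\frac12|1-\chi(d)|^2\,\E[L_0L_d/(L_0+L_d)]$. For $V^{\otimes N}$, the last expectation is at least $Z_d^Ne^{-O(\sqrt N)}$, as in \eqref{eqTilt}.

The synthetic channels close to $D_K$ separate $K$. Among all synthetic channels that separate $K$, choose one with $H=H(V)$ maximal. Let $\Gamma$ be the Gaussian channel on $K/H$ given by Lemma \ref{lemSection}. The extensions of $\Gamma^{\otimes N}$ tend to $D_H$, so we are done if $H=pK$.

Otherwise $K/H$ is non-elementary and has order at least $p^{2r}$. By Proposition \ref{propMain}, the closure of the iterates of $\Gamma$ is not generating. By continuity, some iterate $\Lambda$ of $\Gamma$ has the property that $A(\Lambda)$ generates a subgroup $H'/H$ with $H\subsetneq H'\subsetneq K$. Let $z=\max_{d\neq0}Z_d(\Lambda)$. All $Z_d(\Lambda)$ are positive, so the ext	ension of $\Lambda$ satisfies
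$$z_\chi=0\ \text{ on }K^\perp\setminus\{1\},\qquad0<z_\chi<z\ \text{ on }H'^\perp\setminus K^\perp,\qquad z_\chi\geq z\ \text{ outside }H'^\perp.$$
This extension belongs to $\cC(W)$. Hence some synthetic channel $V'$ has the same strict ordering between these three sets of characters. By \eqref{eqRate}, for large $N$ the channel $V'^{\otimes N}$ separates $K$ and $H(V'^{\otimes N})\supset H'$. This contradicts the choice of $H$.
\end{proof}

\section{Discussion}

The size of the group is used only to reach a nearly flat channel. A $q$-symmetric channel that is neither perfect nor useless has positive and equal $S_\chi$, and it is soft when $q>2$. For it, Lemma \ref{lemCLT} produces $\Gamma^\tau$ directly. Lemmas \ref{lemNec} and \ref{lemOrder} then show that it does not strongly polarize over any non-elementary group, of any size. In particular, the two-level behavior over $\Z_q$ with $q$ composite, which \cite{Nasser} suggested on the basis of the simulations in \cite{GYB}, does not hold exactly.

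For general automorphic-symmetric channels, the contraction in Lemma \ref{lemCycle} needs $q$ to be large, and we do not know whether Theorem \ref{thmMain} has exceptions among the small groups. The first undecided case is $\Z_4$, for example with a QPSK input. Finding all the levels when the characteristic subgroups do not form a chain is also left open.

\end{document}
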